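# Soft Tournament Cores: A One-Lemma Proof of Finite-Temperature Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft Tournament Equilibrium (STE), introduced by Alqithami (2026), replaces Top-Cycle (TC) and Uncovered-Set (UC) membership with smooth scores. Its main theorem bounds the distance between these scores and the hard memberships. We give a shorter, self-contained proof with the same hypotheses and constants. Each step of the path recurrence, the complement of the TC score, and the complement of the UC score is a weighted soft maximum of soft minima, and each represents a statement of the form "there exists $i$ such that for all $j$." One two-case lemma therefore controls all three. The proof introduces no auxiliary hard operator and carries a single error quantity. The same lemma yields the sharper UC constant and the Boltzmann variant, which previously had separate proofs.

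## 1 Introduction

When majority preferences cycle, there may be no alternative that beats all the others. Tournament solutions then select a set. The *Top Cycle* uses reachability along wins (Good, 1971; Smith, 1973), and the *Uncovered Set* uses a dominance relation called covering (Fishburn, 1977; Miller, 1980).

STE makes both sets differentiable through normalized log-sum-exp extrema. Theorem 1 of Alqithami (2026) bounds the resulting error, and that paper's consistency and threshold-recovery guarantees rest on it. The original proof compares each smooth computation with an unsmoothed counterpart and propagates lower and upper error allowances through every operation. It treats TC and UC by different arguments.

We compare each smooth quantity directly with the truth value of the statement it represents. If an "exists–for all" statement is true, a witness bounds the score from below, and only the outer maximum contributes smoothing error. If it is false, counterexamples bound the score from above, and only the inner minimum contributes. Three substitutions into this observation prove the theorem.

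**Relation to prior work.** The operators and the theorem are due to Alqithami (2026), and we know of no proof outside that paper. It already notes that soft maxima and soft minima err in opposite directions. Its Appendix A.9 uses witnesses to refine the UC bound and is the closest antecedent of our lemma. Its Appendix A.11 uses shortest paths for a one-sided TC bound. Li, Ma, and Belta (2017, Lemma 1) earlier placed the allowances for nested log-sum-exp maxima and minima on opposite sides of an inequality. Welikala, Lin, and Antsaklis (2023) develop error intervals for temporal-logic formulas, and Mensch and Blondel (2018) bound the error of smoothed dynamic programs. The normalized maximum is the mellowmax of Asadi and Littman (2017). Reading soft extrema as quantifiers is also established; see Capucci (2024). Our contribution is the common form of the three STE computations and the single argument that this form permits. The proof invokes no result from these papers.

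## 2 Tournaments and hard cores

Fix $n\ge2$ alternatives and a strict tournament on them. Its adjacency matrix $M$ has $M_{ab}=1$ when $a\to b$ and $M_{ab}=0$ otherwise, including on the diagonal. All norms are entrywise maxima.

**Definition 1 (Hard cores).** An alternative $a$ lies in $\mathrm{TC}(M)$ when a directed walk leads from $a$ to each $b\ne a$. An alternative $c\ne a$ *covers* $a$ when $c\to a$ and, for all $b\notin\{a,c\}$, $a\to b$ implies $c\to b$. The alternatives that nothing covers form $\mathrm{UC}(M)$.

## 3 Soft tournament scores

### 3.1 Normalized extrema

The input is a matrix $D\in[0,1]^{n\times n}$ of soft edges. For $z\in\mathbb R^r$ with $r\ge1$ and a temperature $\gamma>0$, put

$$
\operatorname{smax}(z)=\gamma\log\Big(\frac1r\sum_{i=1}^r e^{z_i/\gamma}\Big),
\qquad
\operatorname{smin}(z)=-\operatorname{smax}(-z).
\tag{1}
$$

Subscripts on these operators will indicate the index being aggregated. The TC score uses temperature $\gamma$, and the UC score uses a second temperature $\gamma_c>0$.

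### 3.2 Top-Cycle score

Fix an integer depth $K\ge1$. Starting from $Q^{(1)}=D$, with $c$ ranging over all $n$ alternatives, define

$$
Q^{(k)}_{ab}=\operatorname*{smax}_{c}\ \operatorname{smin}\big(Q^{(k-1)}_{ac},D_{cb}\big),
\tag{2}
$$

$$
t(a)=\operatorname*{smin}_{b\ne a}\ \operatorname*{smax}_{1\le k\le K}\ Q^{(k)}_{ab}.
\tag{3}
$$

### 3.3 Uncovered-Set score

For $c\ne a$, define

$$
v(c,a)=\operatorname*{smax}_{b\notin\{a,c\}}\ D_{ab}(1-D_{cb}),
\tag{4}
$$

with $v(c,a)=0$ if $n=2$. The score is

$$
u(a)=1-\operatorname*{smax}_{c\ne a}\ D_{ca}\big(1-v(c,a)\big).
\tag{5}
$$

## 4 Error bounds

**Theorem 1 (Core approximation; Alqithami, 2026).** *Suppose that $M$ is the adjacency matrix of a strict tournament, that $D\in[0,1]^{n\times n}$ has zero diagonal, and that $K\ge n-1$. With $\eta=\|D-M\|_\infty$,*

$$
\|t-\mathbf 1_{\mathrm{TC}(M)}\|_\infty\le\eta+\gamma\{(K-1)\log n+\log K\},
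\tag{6}
$$

$$
\|u-\mathbf 1_{\mathrm{UC}(M)}\|_\infty\le3\eta+\gamma_c\log(n-1).
\tag{7}
$$

*Neither error exceeds one. If $h\in(0,1)$ and a bound is smaller than $\min(h,1-h)$, the alternatives scoring at least $h$ are exactly the corresponding hard core. This tolerance is largest at $h=1/2$.*

The constants can be read off the proof. A soft maximum of soft minima, each over at most $N$ indices, adds at most $\gamma\log N$ to the error. TC uses $K-1$ such layers with $N=n$ and one with $N=K$. UC uses one layer with $N=n-1$, whose inputs each involve three edges. Appendices A.1 and A.2 contain the whole proof.

**Corollary 1 (Sharper edge term and other aggregators).** *Under the same hypotheses:*

1. *The term $3\eta$ in (7) can be replaced by $2\eta-\eta^2$.*
2. *Theorem 1 and part 1 still hold if, at each temperature $\gamma$, smax is replaced by any function $S$ satisfying*
$$\max\{\min z,\ \max z-\gamma\log r\}\le S(z)\le\max z\qquad(z\in[0,1]^r),$$
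*and $\operatorname{smin}(z)$ is replaced by $1-S(1-z)$. The Boltzmann mean is one such function.*

Alqithami (2026) obtains part 1 in Appendix A.9 and the Boltzmann form of (7) in Appendix A.8, each by another pass through the UC operator. Here both reuse the proof of Theorem 1.

## 5 Interpretation and limitations

Table 1 shows what replaces each part of the original argument.

| Original proof (Alqithami, 2026, Appendix A.2) | Present proof |
|---|---|
| A Boolean matrix recurrence, with an induction identifying it with walks | Not introduced, since the lemma's conclusion is already a statement about walks |
| A second induction carrying lower and upper error sequences | Lemma 1 with $N=n$, carrying one error |
| Interval propagation over lengths and opponents, then a comparison of the two totals | Lemma 1 with $N=K$ |
| Three unsmoothed UC operators, with the edge error propagated through each | A slope bound for one polynomial |
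| A separate interval calculation for UC smoothing | Lemma 1 with $N=n-1$ |

**Table 1:** Steps of the original proof and their replacements.

The simplification does not improve the TC constant, so (6) is still uninformative once $\gamma(K-1)\log n$ reaches one. The original proof also records a smaller allowance for overestimating TC membership. That intermediate estimate is not part of the theorem, and we do not track it.

## 6 Conclusion

Both STE scores are built from soft versions of one quantifier pattern. Bounding the error of that pattern once proves the TC and UC approximation bounds together, with their original constants.

### AI use statement

An AI system wrote this note, including its proofs. No numerical experiment or proof assistant was used.

## Appendix A: Proofs

Write $x\approx_\varepsilon\varphi$ when the number $x$ is within $\varepsilon$ of the truth value, $0$ or $1$, of the statement $\varphi$. In this notation $D_{ab}\approx_\eta(a\to b)$ for all $a,b$, and $x\approx_\varepsilon\varphi$ is equivalent to $1-x\approx_\varepsilon\neg\varphi$.

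### A.1 A soft maximum of soft minima

The mean in (1) lies between its smallest and largest terms. Hence smax and smin preserve $[0,1]$, and every quantity in (2)–(5) lies in $[0,1]$. The mean is also at least $1/r$ times any one term. Thus, for every index $i$,

$$
z_i-\gamma\log r\le\operatorname{smax}(z)\le\max z,
\qquad
\min z\le\operatorname{smin}(z)\le z_i+\gamma\log r.
\tag{8}
$$

Taking a constant factor out of the mean gives

$$
1-\operatorname{smax}(z)=\operatorname{smin}(1-z),
\qquad
1-\operatorname{smin}(z)=\operatorname{smax}(1-z).
\tag{9}
$$

**Lemma 1 (Soft "exists–for all").** *Let $i$, and for each $i$ also $j$, range over a nonempty set of at most $N$ indices. Suppose that $\lambda_i,x_{ij}\in[0,1]$ and $\lambda_ix_{ij}\approx_\varepsilon\varphi_{ij}$ for all $i,j$. Then, at temperature $\gamma$,*

$$
F:=\operatorname*{smax}_i\Big(\lambda_i\operatorname*{smin}_j x_{ij}\Big)
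\ \approx_{\varepsilon+\gamma\log N}\ \exists i\,\forall j\ \varphi_{ij}.
$$

*Proof.* We have $F\in[0,1]$. If the statement is true, take a witness $i$. Then $\lambda_ix_{ij}\ge1-\varepsilon$ for all $j$, so (8) gives

$$
F\ge\lambda_i\min_jx_{ij}-\gamma\log N\ge1-\varepsilon-\gamma\log N.
$$

If it is false, each $i$ has a counterexample $j(i)$. Then $\lambda_ix_{i,j(i)}\le\varepsilon$, so (8) gives

$$
F\le\max_i\lambda_i\big(x_{i,j(i)}+\gamma\log N\big)\le\varepsilon+\gamma\log N.\qquad\square
$$

### A.2 Proof of Theorem 1: three substitutions

*Walks.* Let $W_k(a,b)$ be the statement that a walk with exactly $k$ edges leads from $a$ to $b$. We claim that

$$
Q^{(k)}_{ab}\approx_{\varepsilon_k}W_k(a,b),
\qquad
\varepsilon_k=\eta+(k-1)\gamma\log n.
\tag{10}
$$

For $k=1$ this is the definition of $\eta$. For $k\ge2$, $W_k(a,b)$ says that there is a $c$ for which both $W_{k-1}(a,c)$ and $c\to b$ hold. The inductive step is therefore Lemma 1 applied to (2), with $\lambda_i=1$, $\varepsilon=\varepsilon_{k-1}\ge\eta$, and $N=n\ge2$.

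*Top Cycle.* A shortest walk between distinct alternatives repeats no vertex, so it has at most $n-1\le K$ edges. This fact and (9) give, respectively,

$$
a\notin\mathrm{TC}(M)\iff\exists b\ne a\ \ \forall k\in\{1,\dots,K\}\ \ \neg W_k(a,b),
$$

$$
1-t(a)=\operatorname*{smax}_{b\ne a}\ \operatorname*{smin}_{1\le k\le K}\big(1-Q^{(k)}_{ab}\big).
$$

By (10), Lemma 1 applies with $\lambda_i=1$, $\varepsilon=\varepsilon_K$, and $N=K\ge n-1$. The resulting error is $\varepsilon_K+\gamma\log K$, which is (6).

*Uncovered Set.* If $n=2$ and $c$ is the other alternative, then $1-u(a)=D_{ca}\approx_\eta(c\text{ covers }a)$, and (7) holds. For $n\ge3$, let $\varphi_{cb}$ be the statement "$c\to a$, and $a\to b$ implies $c\to b$." Definition 1 and (9) give, respectively,

$$
a\notin\mathrm{UC}(M)\iff\exists c\ne a\ \ \forall b\notin\{a,c\}\ \ \varphi_{cb},
$$

$$
1-u(a)=\operatorname*{smax}_{c\ne a}\Big(D_{ca}\operatorname*{smin}_{b\notin\{a,c\}}\big(1-D_{ab}(1-D_{cb})\big)\Big).
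$$

Put $f(x,y,z)=x\,(1-y(1-z))$. The truth value of $\varphi_{cb}$ is $f(M_{ca},M_{ab},M_{cb})$. On $[0,1]^3$, each partial derivative of $f$ lies in $[-1,1]$, so

$$
f(D_{ca},D_{ab},D_{cb})\approx_{3\eta}\varphi_{cb}.
\tag{11}
$$

Lemma 1 at temperature $\gamma_c$, with $\lambda_c=D_{ca}$, $\varepsilon=3\eta$, and $N=n-1$, now gives (7).

*Thresholds.* Scores and indicators lie in $[0,1]$, so each error is at most one. An error $E<\min(h,1-h)$ leaves members with scores at least $1-E>h$ and nonmembers with scores at most $E<h$. Finally, $\min(h,1-h)$ is largest at $h=1/2$. $\square$

### A.3 Proof of Corollary 1

*Sharper edge term.* Only (11) changes, by the case check underlying Appendix A.9 of Alqithami (2026). Write $(x,y,z)=(D_{ca},D_{ab},D_{cb})$ and $\delta=1-(1-\eta)^2=2\eta-\eta^2$. Since $\eta\le1$, we have $\delta\ge\eta$, which also settles $n=2$.

If $\varphi_{cb}$ is true, then $x\ge1-\eta$ and at least one of $y$ and $1-z$ is at most $\eta$. Hence $f\ge(1-\eta)^2=1-\delta$. If it is false, then either $x\le\eta$, or both $y$ and $1-z$ are at least $1-\eta$. In either case $f\le\delta$. Thus (11) holds with $\delta$ in place of $3\eta$.

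*Other aggregators.* The proof used only (8), (9), and preservation of $[0,1]$. The assumed bounds on $S$ give all three for the pair $S(z)$ and $1-S(1-z)$. The Boltzmann mean is $\sum_ip_iz_i$ with $p_i\propto e^{z_i/\gamma}$. As a weighted average, it lies between $\min z$ and $\max z$. Since $p$ has entropy at most $\log r$, it also satisfies

$$
\sum_ip_iz_i=\gamma\log\sum_ie^{z_i/\gamma}+\gamma\sum_ip_i\log p_i\ \ge\ \max z-\gamma\log r.\qquad\square
$$
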